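# A Computational Barrier for Multiple-choice Crowdsourcing with Weak Workers, from Partite Planted Clique

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee, Kim, Lee and Jung gave an iterative algorithm for crowdsourced questions with $D$ choices, and proposed treating a short answer as a batch of such questions. Suppose that there are $m$ tasks, each answered $l$ times on average, that each worker answers $r$ tasks, and that the crowd has quality $q$. Their guarantee needs $\tau=q^2l(r-1)$ to exceed roughly 1. We ask how far this requirement can be lowered.

Let $D\ge3$ and $q\le(rD)^{-2}$, and let the batches be uniformly random. For constant error against the worst crowd of quality $q$, a value of $\tau$ of order $(\log D)/D^2$ is necessary and sufficient. In polynomial time, $\min(m,D)/D^2$ suffices up to a logarithmic factor. Our main theorem shows that this second bound is optimal up to $D^{o(1)}$. It assumes the $k$-partite planted clique conjecture, that $m$ and $1/q$ grow polynomially with $D$, and that $q\le(mD)^{-5}$. Under these assumptions, efficient aggregation costs about $\min(m,D)$ times the statistically necessary budget. We also prove an unconditional statistical-query bound for all $q\le(rD)^{-2}$. When $m\ge r^2$, shared pilot tasks remove the gap up to a logarithmic factor.

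**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing; Multiple-choice; Short answers; Average-case reduction

## 1. INTRODUCTION

A crowdsourcing system learns whom to trust by comparing the responses of workers who share tasks. This becomes difficult when workers are unreliable and each of them answers only a few questions.

Lee, Kim, Lee and Jung [13] studied the problem for questions with $D$ unordered choices. They proved an exponential error bound for an iterative algorithm, given sufficiently many tasks and the condition

$$T=\frac{(D-1)^2}{D^2-D-1}\,q^2(l-1)(r-1)>1 .$$

They also made two proposals. The first is to split a typed word into characters, so that one short answer provides a whole batch of tasks. The second is to assess workers on pilot tasks whose answers are unknown.

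We determine how far the condition on $T$ can be relaxed for weak crowds. Put $\tau=q^2l(r-1)$, which is within a constant factor of $T$ for $l\ge2$. The table shows the value of $\tau$ needed for error $1/4$ against the worst crowd of quality $q\le(rD)^{-2}$, for $D\ge3$.

| Allocation | Running time | Sufficient $\tau$ | Necessary $\tau$ |
|---|---|---|---|
| uniform | unlimited | $O(\log D/D^2)$ | $\Omega(\log D/D^2)$ |
| uniform | polynomial | $O(\min(m,D)\log(mD)/D^2)$ | $\min(m,D)/D^{2+o(1)}$ (†) |
| pilot, $m\ge r^2$ | polynomial | $O(\log(rD)/D^2)$ | $\Omega(\log D/D^2)$ |

The entry (†) is our main result. It assumes the $k$-partite planted clique conjecture, $m\ge D^{\Omega(1)}$ and $D^{-O(1)}\le q\le(mD)^{-5}$. This lower bound also holds for the pairing model used in [13]. The other entries are unconditional.

Two further theorems show that the barrier extends to larger $q$. One is a reduction for the spammer–hammer crowd with $r=2$, $m\le D^{1-\delta}$ and $q\le D^{-2-\delta}$. The other is an unconditional bound for statistical-query algorithms.

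The main difficulty is to turn a graph into independent responses without losing signal. A response consists of only $r$ symbols, yet it contributes to about $r^2D^2$ pair statistics. We give a procedure that draws one response at a time from a Gaussian array and subtracts that response's contribution from the array.

Section 2 describes the model and Section 3 the algorithms. Section 4 explains the consequences for short answers and pilot tasks. Section 5 states and proves the theorems, and Section 6 concludes.

### 1.1 Related Work

The response model is the one-coin case of Dawid and Skene [6]. Karger, Oh and Shah analyzed message passing for binary tasks [11] and later treated multi-class labeling [10]. The budget lower bound in [11] has order $q^{-1}\log(1/\epsilon)$ and does not depend on $r$. It comes from an oracle that knows the reliabilities, as does the exact exponent of Gao, Lu and Zhou [9]. Such bounds do not measure the cost of learning reliabilities or the cost of computation.

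For binary tasks, Ok et al. [16] proved that belief propagation is optimal when $l$ is large. Schmidt and Zdeborová [17] found regions of a dense binary model where approximate message passing is suboptimal. Theirs is the closest evidence of hardness that we know in this model, and it concerns one algorithm. We know of no earlier reduction that gives a tight barrier in terms of the number of choices.

Our thresholds have the same form as those of sparse PCA with sparsity $m$ in dimension $mD$, and our estimators are analogues of the scan, thresholding and spectral methods used there [1, 7]. From the literature on reductions we borrow rejection kernels and Gaussian cloning [4, 15]. We also borrow the partite conjecture and the rotations by design matrices of Brennan and Bresler [3].

Reductions between spiked Gaussian matrices and Gaussian samples appear in [2, 5], and reductions from a Gaussian source to other noise laws in [14]. Our new step, Lemma 2, produces independent categorical vectors on a prescribed allocation. Its analysis uses the classical ideas of sufficiency and Lindeberg replacement. The statistical-query proof follows the correlation method of Feldman et al. [8].

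## 2. SETUP

There are $m$ tasks with true answers $t\in[D]^m$, where $D\ge3$. Each of $n$ workers receives a batch $\partial j\subseteq[m]$. Worker $j$ has a reliability $p_j$, drawn independently from a distribution called the *crowd*. Given $p_j$, her responses $A_{ij}$ are independent. Each is correct with probability $p_j$ and otherwise uniform among the wrong choices. Write

$$s_j=\frac{Dp_j-1}{D-1},\qquad \mu=\mathbb E s_j,\qquad q=\mathbb E s_j^2 .$$

The parameters $\mu$ and $q$ are those of [13]. The batch size is $r$, with $2\le r\le m$, and the budget per task is $l=nr/m$. Throughout we assume

$$0<q\le(rD)^{-2}.\tag{1}$$

We use the abbreviations

$$\tau=q^2l(r-1),\qquad \nu=\frac{l(r-1)}{m-1},\qquad L=\sqrt{D\max(m,D)},\qquad \tau_c=\frac m{L^2}=\frac{\min(m,D)}{D^2}.$$

The *accuracy* of an estimator is its expected fraction of correct answers, and its *error* is one minus its accuracy. Our upper bounds hold for every $t$, and our lower bounds take $t$ uniform. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

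Let $H\subset\mathbb R^D$ be the space of vectors with sum zero, and put $\psi(a)=\sqrt D\,(\vec e_a-\vec1/D)\in H$. For uniform $a$, this vector has mean zero and identity covariance on $H$. For any word $x$, let

$$c_i(x)=\langle\psi(t_i),\psi(x_i)\rangle=D\,\mathbf 1\{x_i=t_i\}-1 .$$

With respect to the uniform distribution $U$, the response to a batch $S$ has density

$$f_t(x)=\mathbb E\prod_{i\in S}\bigl(1+s\,c_i(x)\bigr)=\sum_{h\ge0}\mathbb E[s^h]\;\sigma_h\bigl((c_i(x))_{i\in S}\bigr),\tag{2}$$

where $\sigma_h$ is the elementary symmetric polynomial of degree $h$.

## 3. ALGORITHMS

### 3.1 Task Allocation

In the *uniform allocation*, the batches are independent uniform $r$-subsets of $[m]$. Two tasks then share $\nu$ workers in expectation. The case $r=m$ is a short answer of $m$ characters, typed in full by every worker.

In the *pairing model*, $l$ half-edges per task are matched uniformly to $r$ half-edges per worker. A repeated edge yields a single response.

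In the *pilot allocation*, every batch contains the same $r_0=\lfloor r/2\rfloor$ pilot tasks, together with $r-r_0$ other tasks chosen uniformly. The answers to the pilots are unknown, and the allocation is non-adaptive.

### 3.2 Inference from Pairs

Let $X_{ij}(a)=\mathbf 1\{A_{ij}=a\}-1/D$. For a set $F$ of task pairs and a candidate word $z$, define

$$\mathrm{score}_F(z)=\sum_j\ \sum_{\{i,i'\}\in F,\ \{i,i'\}\subseteq\partial j}X_{ij}(z_i)X_{i'j}(z_{i'}).$$

We use four estimators.

- *Exhaustive search* maximizes the score over $[D]^m$, using all pairs.
- *Pair counting* chooses a partner for each task and maximizes the score of that one pair over its $D^2$ candidates.
- *Pilot decoding* estimates the pilots by pair counting, with another pilot as partner if there is one. For each other task, it fixes these estimates and maximizes the score of the pairs joining that task to the pilots.
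- *Spectral decoding* views $X_{ij}$ as a vector in block $i$ of $\mathbb R^{mD}$. It computes the top eigenvector of $\Gamma=\sum_j\Gamma_j$, where $\Gamma_j=\sum_{i\ne i'\in\partial j}X_{ij}X_{i'j}^{\top}$. In each block it returns the coordinate of largest absolute value.

### 3.3 Simulating a Crowd

Let $\mathcal G(t,\gamma)$ be the law of the array

$$Z_{ii'}=\gamma\,\psi(t_i)\otimes\psi(t_{i'})+G_{ii'},\qquad i<i',$$

where the $G_{ii'}$ are independent standard Gaussian vectors in $H\otimes H$. The following procedure converts such an array into responses without knowing $t$.

**Algorithm 1** (Crowd simulation)

**Input:** an array $Z$, a number $M$, and an allocation in which any two tasks share at most $M$ workers.

1. For all $i<i'$, set $Y_{ii'}\leftarrow\sqrt{2M}\,Z_{ii'}$ and $v_{ii'}\leftarrow2M$.
2. For $j=1,\dots,n$, with $i<i'$ ranging over $\partial j$:
   - Set $v_{ii'}\leftarrow v_{ii'}-1$.
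   - Draw $x\in[D]^{\partial j}$ with probability proportional to $\exp\bigl(\sum_{i<i'}\langle Y_{ii'},\psi(x_i)\otimes\psi(x_{i'})\rangle/v_{ii'}\bigr)$.
   - Output $x$ as the response of worker $j$.
   - Set $Y_{ii'}\leftarrow Y_{ii'}-\psi(x_i)\otimes\psi(x_{i'})$.

## 4. APPLICATIONS

In this section we adopt the assumptions of (†), fix the target error at $1/4$, and consider the worst crowd of quality $q$.

**Short answers.** Consider one word of $r$ characters over an alphabet of size $D$. With unlimited computation, the required number of responses has order $\log D/(rq^2D^2)$, so it falls in inverse proportion to the word length. In polynomial time it is

$$\frac{D^{\pm o(1)}}{q^2D\max(r,D)} .$$

For $r\le D$ this does not depend on $r$, and reading the word two characters at a time already attains it. Longer words give efficient algorithms a polynomial saving only once the word is longer than the alphabet.

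**Pilot tasks.** Suppose that $m\ge\max(r^2,D)$. For efficient inference, the uniform allocation and the pairing model need at least $D^{1-o(1)}$ times the budget of the pilot allocation. With unlimited computation, pilots save at most a constant factor over the uniform allocation. Their benefit here is therefore computational, and it requires no selection of workers. The mechanism resembles seeding in spatially coupled codes [12].

## 5. ANALYSIS

### 5.1 Crowds and the Hardness Assumption

The *balanced crowd* has $s=\pm\sqrt q$, with probabilities chosen so that $\mu=q^2/m$. These values of $s$ are admissible by (1). The *spammer–hammer crowd* has $s=1$ with probability $q$ and $s=0$ otherwise. Both crowds have quality $q$ and satisfy the hypothesis $\mu>0$ of [13].

Consider $k$ parts of $N$ vertices each. In the *null graph*, every edge is present independently with probability $1/2$. The *planted graph* also contains a clique formed by one uniform vertex from each part. The *advantage* of a test is the difference between its acceptance probabilities on the two graphs.

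**Conjecture 1** ($k$-partite planted clique [3]). *Fix $\delta'>0$. If $N\to\infty$ and $N^{\delta'}\le k\le N^{1-\delta'}$, then every randomized polynomial-time test has advantage $o(1)$.*

As usual, we treat real arithmetic and sampling from standard distributions as exact. Tests may receive the numerical parameters of our reductions as advice.

### 5.2 Bounds on the Budget

In Theorems 1 and 2, the constants $\delta\in(0,1)$ and $\alpha>0$ are fixed, and $D\to\infty$.

**Theorem 1.** *Assume Conjecture 1, and suppose that*

$$m\ge D^{\delta},\qquad D^{-\alpha}\le q\le(mD)^{-5},\qquad \tau\le D^{-\delta}\tau_c .$$

*For any $2\le r\le m$, under the uniform allocation or the pairing model, every randomized polynomial-time estimator has accuracy $o(1)$ on the balanced crowd.*

**Theorem 2.** *Assume Conjecture 1, and suppose that*

$$r=2,\qquad D^\delta\le m\le D^{1-\delta},\qquad D^{-\alpha}\le q\le D^{-2-\delta},\qquad\tau\le D^{-\delta}\tau_c .$$

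*Under the uniform allocation, every randomized polynomial-time estimator has accuracy $o(1)$ on the spammer–hammer crowd.*

A *statistical query* is a $[0,1]$-valued function of one worker's batch and response. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ [8].

**Theorem 3.** *Assume (1), the uniform allocation and the balanced crowd. Let $\kappa\ge1$ and $\tau\le\tau_c/(720\kappa^2)$. There is a valid $\mathrm{VSTAT}(n)$ oracle against which every estimator making $Q$ queries has accuracy at most $1/D+6Q\sqrt n\,e^{-\kappa/2}$.*

**Theorem 4.** *Assume (1) and let $0<\epsilon\le1/2$. For every crowd of quality $q$, whatever the sign of $\mu$, error at most $\epsilon$ is achieved:*

*(a) under the uniform allocation, if $\tau\ge C\log(D/\epsilon)/D^2$;*

*(b) under the uniform allocation in polynomial time, if $\tau\ge C\epsilon^{-1}\tau_c\log(mD/\epsilon)$;*

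*(c) under the pilot allocation in polynomial time, if $m\ge r^2$ and $\tau\ge C\log(rD/\epsilon)/D^2$.*

*Conversely, on the balanced crowd, error at most $1/2$ requires $\tau\ge c\log D/D^2$ under every non-adaptive allocation with batches of size $r$.*

We will use the matrix Bernstein inequality [18]. Let $X_j$ be independent centered symmetric $d\times d$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then

$$\mathbb P\Bigl(\bigl\|\textstyle\sum_jX_j\bigr\|\ge u\Bigr)\le2d\exp\Bigl(-\frac{u^2}{2v+2Ru/3}\Bigr).\tag{3}$$

For scalars, each one-sided bound holds without the factor $2d$.

### 5.3 Proof of Theorem 1

We convert a graph into two Gaussian arrays. The first is used to simulate a crowd, and the second to check the estimator's output. Set

$$M=\frac{4D^{-\delta}}{q^2L^2},\qquad\gamma=q\sqrt{2M},\qquad b=\lceil D^{\delta/4}L/D\rceil,\qquad N=bD,\qquad k=\lceil D^{-\delta/4}L\rceil+1 .$$

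All parameters are polynomially bounded in $D$. Since $D^{3/4}\le k\le3D^{-\delta/2}N$, Conjecture 1 applies to $(N,k)$. We need two lemmas, which are proved in Section 5.4.

**Lemma 1.** *There is a polynomial-time map whose input is a graph with parts $0,\dots,k-1$ of size $N$ and a vertex of part $0$. It aborts with probability $o(1)$ and otherwise returns arrays $Z',Z''$ with the following properties.*

- *On the null graph, $Z'$ and $Z''$ are independent standard Gaussian arrays.*
- *On the planted graph, given the clique vertex of part $0$, there is a random word $t$ for which $(t,Z',Z'')$ is within total variation $o(1)$ of a uniform word and two conditionally independent samples of $\mathcal G(t,\gamma)$.*

**Lemma 2.** *Let $M\ge1$ and $qD\sqrt M\le1$. Fix an allocation with $n\le m^2M$ in which any two tasks share at most $M$ workers. Algorithm 1 has an implementation with running time $\mathrm{poly}(m,D,M)$ such that, for every $t$, its output on $Z\sim\mathcal G(t,q\sqrt{2M})$ is within total variation $Cm^4D^3/\sqrt M$ of the responses of the balanced crowd.*

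We first check the hypotheses of Lemma 2. For large $D$ we have $qD\sqrt M\le2D^{-\delta/2}\le1$. Since $L\le D\sqrt m$ and $q\le(mD)^{-5}$,

$$m^4D^3/\sqrt M\le(mD)^{-1/2}=o(1).$$

The assumption on $\tau$ gives $\nu\le M/2$, and hence $n\le ml\le m^2M$.

In the pairing model, the expected number of workers shared by two given tasks is at most $l^2(r-1)/(ml-1)\le\nu$. Switching two half-edges changes this number by at most 2. By Azuma's inequality, it exceeds $M$ with probability at most $e^{-cM/m^2}$. Hoeffding's inequality gives the same bound for the uniform allocation. By a union bound over pairs, either allocation meets the hypotheses with probability $1-o(1)$.

Suppose that an estimator has accuracy at least a constant $\rho>0$ for infinitely many $D$. For each vertex of part $0$, perform the following run. Apply Lemma 1 and draw an allocation, aborting if it is unsuitable. Simulate responses from $Z'$, and let $\hat t$ be the estimator's output. Then compute

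$$\Xi=\frac{\sum_{i<i'}\langle Z''_{ii'},\psi(\hat t_i)\otimes\psi(\hat t_{i'})\rangle}{(D-1)\binom m2^{1/2}} .$$

The test accepts if $\Xi\ge\log D$ in some run.

On the null graph, $\hat t$ is independent of $Z''$, so $\Xi$ is standard normal. The test accepts with probability at most $Ne^{-(\log D)^2/2}=o(1)$.

On the planted graph, consider the run that uses the clique vertex. At a cost of $o(1)$ in probability, we may use the ideal distributions of the two lemmas. With probability at least $\rho/2$, the word $\hat t$ has at least $\rho m/2$ correct entries. In that case, for large $D$,

$$\sum_ic_i(\hat t)\ge\frac{\rho mD}4,\qquad\sum_ic_i(\hat t)^2\le mD^2,\qquad\text{so}\qquad\sum_{i<i'}c_i(\hat t)c_{i'}(\hat t)\ge\frac{\rho^2m^2D^2}{64}.$$

Given $t$ and $\hat t$, the statistic $\Xi$ is then normal with variance 1 and mean at least

$$c\rho^2\gamma mD\ \ge\ c\rho^2D^{-\delta/2}\min(m,D)\ \ge\ c\rho^2D^{\delta/2}.$$

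The test therefore has advantage at least $\rho/2-o(1)$, which contradicts Conjecture 1. ∎

### 5.4 Proofs of the Lemmas

We first recall the *rejection kernel* [4, 15]. Let $P_1\ll P_0$ be distributions, let $E=\{dP_1/dP_0\le3/2\}$, and suppose that $P_1(E^c)\le1/4$. Then $P'=P_1(\cdot\mid E)$ satisfies $P'\le2P_0$. Map the bit 1 to a sample of $P'$ and the bit 0 to a sample of $2P_0-P'$, using rejection sampling. A fair bit is mapped exactly to $P_0$. The bit 1 is mapped to within total variation $P_1(E^c)$ of $P_1$.

**Proof of Lemma 1.** For $1\le p<p'\le k-1$, let $B_{pp'}$ be the adjacency matrix between parts $p$ and $p'$. Define $B_{pp}$ by putting the edge indicators from the given vertex to part $p$ on the diagonal, and fresh fair bits elsewhere.

On the null graph, all these bits are independent and fair. On the planted graph with the correct vertex, condition on the clique $(a_p)$. The same description holds, except that entry $(a_p,a_{p'})$ of $B_{pp'}$ equals 1 for every $p\le p'$.

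Apply the rejection kernel to every bit, with $P_0=\mathcal N(0,1)$, $P_1=\mathcal N(\beta,1)$ and $\beta=1/\log D$. The set $E$ contains $(-\infty,1/(3\beta)]$, so $P_1(E^c)\le e^{-c\log^2D}$. Call the resulting matrices $W_{pp'}$. They are standard Gaussian on the null graph. On the planted graph, they are jointly within $k^2e^{-c\log^2D}=o(1)$ of standard Gaussian matrices shifted by $\beta$ at the planted entries.

Since $(k-1)b\ge L^2/D\ge m$, we can divide the tasks into consecutive groups $I_1,\dots,I_{k-1}$ of size at most $b$. Empty groups are ignored. For each task $i$, draw an independent uniform function $w_i:[N]\to[D]$. Let $K_p$ be the matrix whose $a$-th column is $(\psi(w_i(a)))_{i\in I_p}$.

The $N$ columns of $K_p$ are independent and centered, with identity covariance and squared norm at most $N$. By (3), with $R=N$ and $v=N^2$, we have $\|K_p\|^2\le N\log^2D$ for all $p$ with probability $1-o(1)$. Abort if this fails.

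Now form the matrices

$$\frac{\sqrt2\,\gamma}{\beta}\,K_pW_{pp'}K_{p'}^\top,\qquad p\le p'.$$

We have $\sqrt2\gamma=4D^{-\delta/2}/L$ and $N\le2D^{\delta/4}L$. Each of these linear maps of $W_{pp'}$ therefore has norm at most $8D^{-\delta/4}\log^3D$, which is at most 1 for large $D$. The resulting noise covariance is known and is at most the identity. Add independent Gaussian noise to make it exactly the identity, and keep the blocks $(i,i')$ with $i<i'$. Call this array $Z$.

In the ideal planted case, $Z\sim\mathcal G(t,\sqrt2\gamma)$, where $t_i=w_i(a_p)$ for $i\in I_p$. This word is uniform, and conditioning on not aborting changes its law by $o(1)$. Finally, return $(Z+G)/\sqrt2$ and $(Z-G)/\sqrt2$ for a fresh standard Gaussian array $G$. ∎

**Proof of Lemma 2.** Put $\eta=m^4D^3/\sqrt M$. We may assume that $\eta$ is below a small absolute constant, since otherwise the bound is trivial.

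For a batch $S$, define

$$\phi(x)=\bigl(\psi(x_i)\otimes\psi(x_{i'})\bigr)_{i<i'\in S},\qquad\theta=q\,\phi(t),\qquad d=\binom{|S|}2(D-1)^2,\qquad a=qd .$$

The vector $\phi$ lies in a space of dimension $d$ and has squared norm $d$. Under $U$ it has mean zero and identity covariance. Writing $d_j$ and $a_j$ for the values belonging to worker $j$, we have

$$d_j\le m^2D^2,\qquad\sum_jd_j\le m^2D^2M,\qquad|\langle\theta,\phi(x)\rangle|\le a\le qm^2D^2\le\eta.\tag{4}$$

Let $P_\theta$ have density proportional to $e^{\langle\theta,\phi\rangle}$ with respect to $U$. By (4), this density is

$$1+\langle\theta,\phi\rangle+\xi,\qquad\|\xi\|_\infty\le Ca^2.\tag{5}$$

We show that Algorithm 1 nearly produces independent samples from the laws $P_\theta$, and then compare these laws with the crowd.

*Step 1: an input on which the update is exact.* Fix a worker. Let $V$ be the diagonal operator given by the decreased counters $v_{ii'}$ of her batch, so that $V\succeq MI$. Let $Y$ collect the corresponding blocks.

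Suppose that $Y=\phi(x)+G$, where $x\sim P_\theta$ and $G\sim\mathcal N(V\theta,V)$ are independent. As a function of $x$, the joint density of $(x,Y)$ is proportional to

$$\exp\Bigl(\langle\theta,\phi(x)\rangle+\langle V^{-1}Y-\theta,\phi(x)\rangle-\tfrac12\langle\phi(x),V^{-1}\phi(x)\rangle\Bigr).$$

The unknown $\theta$ cancels. The last term is constant, because every block of $\phi(x)$ has norm $D-1$. Algorithm 1 thus samples exactly the conditional law of $x$ given $Y$. On this input, the response and the updated array are independent, with laws $P_\theta$ and $\mathcal N(V\theta,V)$.

*Step 2: a Gaussian input is close to that input.* The law $\mathcal N((V+I)\theta,V+I)$ is that of $\zeta+G$, with $\zeta\sim\mathcal N(\theta,I)$ independent of $G$.

For a measurable function $F$ with values in $[0,1]$, let $g(w)=\mathbb EF(G+w)$. Differentiating the Gaussian density shows that, for $h\le3$, all $h$-th derivatives of $g$ along unit vectors are bounded by $CM^{-h/2}$. Expand $g$ at zero and compare $\mathbb E_{P_\theta}g(\phi)$ with $\mathbb Eg(\zeta)$.

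- By (5), $\mathbb E_{P_\theta}\phi-\theta=\mathbb E_U[\xi\phi]$. This has norm at most $Ca^2$ by Bessel's inequality. The linear terms therefore differ by at most $Ca^2/\sqrt M$.
- Let $J=\nabla^2g(0)$. We have $\mathbb E_U[\phi^\top J\phi]=\operatorname{tr}J$, and the density (5) is $1+O(a)$. Also $\mathbb E[\zeta^\top J\zeta]=\operatorname{tr}J+\theta^\top J\theta$ and $|\theta|^2\le a$. The quadratic terms differ by at most $Cad/M$.
- Both remainders are at most $C(d/M)^{3/2}$.

Using $q\le1/(D\sqrt M)$ and (4), the total variation distance between the two inputs is at most

$$\frac{Cd}{M^{3/2}}\Bigl(\frac d{D^2}+\frac dD+\sqrt d\Bigr)\le\frac{C\,d\,m^2D}{M^{3/2}}.\tag{6}$$

*Step 3: all workers.* Call a state *ideal* if the responses produced so far and all the blocks $Y_{ii'}$ are independent, each response has its law $P_\theta$, and

$$Y_{ii'}\sim\mathcal N\bigl(v_{ii'}\,q\,\psi(t_i)\otimes\psi(t_{i'}),\ v_{ii'}I\bigr).$$

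The initial state is ideal. By Steps 1 and 2, one update takes an ideal state to within (6) of the next ideal state. Later updates cannot increase total variation. By (4), the accumulated error is at most $C\eta$.

*Step 4: running time.* Suppose that $|V^{-1}Y|\sqrt d\le1$. Propose a uniform $x$ and accept it with probability $\exp(\langle V^{-1}Y,\phi(x)\rangle-1)$, which lies in $[e^{-2},1]$. If the condition fails, or if $\lceil M\rceil$ proposals are rejected, output an arbitrary response.

In an ideal state, $|V^{-1}Y|\le2|\theta|+\sqrt{2/M}\,|G_0|$ for a standard Gaussian vector $G_0\in\mathbb R^d$. The condition can fail only if $|G_0|^2>M/(8d)$. This has probability at most $2^{d/2}e^{-M/(32d)}$. Since $d\le M^{1/3}$ and $n\le M^2$, all these exceptions together add $O(1/M)$ to the error.

*Step 5: comparison with the crowd.* The terms of degree 0 and 2 in (2) sum to $1+\langle\theta,\phi\rangle$. Put $y=|S|D$. Then $|\sigma_h|\le y^h/h!$ and $\sqrt q\,y\le1$. For the balanced crowd, the remaining terms have absolute sum at most

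$$q^2y+q^3y^3+\sum_{h\ge4}\frac{(\sqrt q\,y)^h}{h!}\le3q^2y^4 .$$

If $|S|\ge2$, then $y^2\le9d$, so this is at most $Ca^2$. If $|S|=1$, the remainder is at most $q^2D$.

The density (5) is at least $1/2$. The $\chi^2$-divergence of worker $j$'s true response from $P_\theta$ is therefore at most $C(a_j^4+q^4D^2)$. Summing and using (4), the Kullback–Leibler divergence between the two product laws is at most

$$Cq^4(mD)^8M\le Cm^8D^4/M\le C\eta^2 .$$

Pinsker's inequality completes the proof. ∎

### 5.5 Proof of Theorem 2

Take $k=m$ and $N=D$, and identify the clique with $t$. An estimator can ignore extra workers, so we may take $n$ as large as the hypothesis allows. Then $n\to\infty$ and $\nu=n/\binom m2\le2D^{-\delta}/(qD)^2$.

A worker's record consists of two tasks and two responses. It can be viewed as a pair of vertices in different parts. With $\mathrm{Poisson}(2n)$ workers, the counts of these records are independent Poisson variables given $t$. Their means are $\omega(1+\lambda)$ on clique edges and $\omega$ elsewhere, where

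$$\omega=\frac{2\nu(1-q)}{D^2},\qquad\lambda=\frac{qD^2}{1-q}\le2D^{-\delta},\qquad\lambda^2\omega\le8D^{-\delta}.$$

Apply the rejection kernel for these two Poisson laws to each edge indicator between parts. The likelihood ratio at $x$ is $(1+\lambda)^xe^{-\lambda\omega}\le e^{\lambda(x-\omega)}$. It is at most $3/2$ for $x\le\omega+1/(3\lambda)$. For large $D$, this cutoff exceeds the planted mean by at least $1/(4\lambda)$. Bernstein's bound for Poisson tails gives

$$P_1(E^c)\le\exp\bigl(-c/(\lambda^2\omega+\lambda)\bigr)\le e^{-cD^\delta}.$$

List the resulting records in random order and keep the first $n$, rejecting if there are too few. On the planted graph, this produces the required responses up to total variation $o(1)$.

Run the estimator, and let $B$ be the $\pm1$ adjacency matrix, with zero diagonal, of the $m$ vertices it selects. Accept if $\|B\|\ge m^{3/4}$.

If the estimator has accuracy at least a constant $\rho$, then with probability at least $\rho/2-o(1)$ these vertices contain a clique of size at least $\rho m/2$. In that case $\|B\|\ge\rho m/2-1$, and the test accepts for large $D$.

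On the null graph, fix a selection of vertices. Hoeffding's inequality and a $1/4$-net of the sphere give $\mathbb P(\|B\|\ge u)\le2\cdot9^me^{-u^2/16}$. There are $D^m$ selections, so the test accepts with probability at most $2(9D)^me^{-m^{3/2}/16}=o(1)$. This contradicts Conjecture 1. ∎

### 5.6 Proof of Theorem 3

Here $U$ also includes the uniform choice of a batch. Let $\chi(t,z)=\mathbb E_U[(f_t-1)(f_z-1)]$, and write $c_i=c_i(z)$. By (2),

$$\chi(t,z)=\sum_{h=1}^r(\mathbb Es^h)^2\,\frac{\binom rh}{\binom mh}\,\sigma_h(c_1,\dots,c_m).$$

By Cauchy–Schwarz and (1),

$$\chi(t,z)\le\chi(t,t)\le q^4rD+\sum_{h\ge2}\frac{(qrD)^h}{h!}\le(qrD)^2\le1.\tag{7}$$

Independent uniform words $t,z$ agree in $\mathrm{Bin}(m,1/D)$ places. Put $R=3\kappa L$. By Bernstein's inequality, with probability at least $1-2e^{-\kappa}$,

$$\Bigl|\sum_ic_i\Bigr|\le\sqrt{2mD\kappa}+D\kappa\le R,\qquad\sum_ic_i^2\le D\Bigl(m+\sum_ic_i\Bigr)+m\le R^2 .$$

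For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. On the event above, this gives $|\prod_i(1+wc_i)|\le e^{3/2}$ whenever $|w|=1/R$. Cauchy's estimate then yields $|\sigma_h|\le e^{3/2}R^h$.

Let $y=qrR/m$. Then $ny^2\le18\kappa^2\tau/\tau_c\le1/40$. The term $h=1$ of $\chi$ is at most $\mu^2rR/m\le y^2$. Since $\binom rh/\binom mh\le(r/m)^h$, on the same event we have

$$\chi(t,z)\le y^2+e^{3/2}\sum_{h\ge2}y^h\le10y^2\le\frac1{4n}.\tag{8}$$

Let the oracle answer a query $F$ with $p_0=\mathbb E_UF$ whenever this is valid, and with the true mean $p_t$ otherwise. Suppose that $p_0$ is invalid, and put $\Delta=|p_t-p_0|$. Then

$$\operatorname{Var}_UF\le p_0(1-p_0)\le p_t(1-p_t)+\Delta\le2n\Delta^2 .$$

Consider the words $t$ for which $p_0$ is invalid and $p_t>p_0$, and suppose that they have probability $\pi>0$. The average of $f_t-1$ over these words has inner product at least $1/\sqrt{2n}$ with the unit vector $(F-p_0)/\sqrt{\operatorname{Var}_UF}$. By (7) and (8), its squared norm is at most $1/(4n)+2e^{-\kappa}/\pi^2$. Hence $\pi\le\sqrt{8n}\,e^{-\kappa/2}$. The same bound holds for $p_t<p_0$.

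Fix the estimator's randomness, and follow the $Q$ queries it makes when every answer is the mean under $U$. All these answers are valid except with probability $6Q\sqrt n\,e^{-\kappa/2}$. The output on this path does not depend on $t$, so it has accuracy $1/D$. ∎

### 5.7 Proof of Theorem 4

**Lemma 3.** *Assume (1), with independent batches of size $r$. Suppose that every pair in $F$ contains a task on which $z$ and $t$ differ. Let $w_j$ count the pairs of $F$ inside $\partial j$, and let $W=\sum_j\mathbb Ew_j$. Then*

$$\mathbb P\bigl(\mathrm{score}_F(z)\ge\mathrm{score}_F(t)\bigr)\le e^{-q^2D^2W/220}.$$

*Part (a).* If $z$ differs from $t$ in $h$ places, then at least $h(m-1)/2$ pairs meet those places. The other pairs contribute equally to both scores. By Lemma 3, $z$ scores at least as well as $t$ with probability at most $e^{-h\tau D^2/440}$. For $h\ge\epsilon m/2$, there are at most $(2eD/\epsilon)^h$ such words. For large $C$, these probabilities sum to at most $\epsilon/2$.

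*Part (b).* If $m\le D$, pair counting errs on each task with probability at most $D^2e^{-\tau D^2/(220m)}\le\epsilon$.

If $m>D$, use spectral decoding. Let $u_i$ be the vector $\vec e_{t_i}-\vec1/D$ placed in block $i$. Put $u=\sum_iu_i$ and $\varrho=1-1/D$. Then

$$\mathbb E\Gamma=q\nu\Bigl(uu^\top-\sum_iu_iu_i^\top\Bigr).$$

This matrix has eigenvector $u$ with eigenvalue $\lambda=\varrho\,ql(r-1)$, and its other eigenvalues are nonpositive.

For fixed $j$, the vectors $X_{ij}$ are orthogonal and have squared norm $\varrho$. Consequently $\|\Gamma_j\|\le r$, and

$$\Gamma_j^2=\varrho(r-2)\Gamma_j+\varrho(r-1)\sum_{i\in\partial j}X_{ij}X_{ij}^\top .$$

Each value of a response has probability at most $1/D+\sqrt q\le2/D$. Therefore

$$\Bigl\|\sum_j\mathbb E\Gamma_j^2\Bigr\|\le r\lambda+\frac{2l(r-1)}D\le\frac{3l(r-1)}D .$$

Let $g=\log(4mD/\epsilon)$. By (3), with probability at least $1-\epsilon/2$,

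$$\frac{\|\Gamma-\mathbb E\Gamma\|}\lambda\le C\Bigl(\sqrt{\frac g{\tau D}}+\frac g{ql}\Bigr)\le C\sqrt{\frac g{\tau D}},$$

where we used $ql\ge\tau D\ge g$.

By the Davis–Kahan theorem [19], suitably signed unit top eigenvectors differ by at most three times the norm of the perturbation divided by the spectral gap. The computed eigenvector, scaled to length $|u|$, is thus within squared distance $Cmg/(\tau D)$ of $u$ or $-u$. A wrongly decoded block contributes at least $1/36$ to this squared distance, because $1-2/D\ge1/3$. Under the hypothesis, at most $\epsilon m/2$ blocks are wrong.

*Part (c).* Each non-pilot task lies in at least $l(r-r_0)/r$ batches in expectation. If $r_0\ge2$, two pilots share all $n\ge lr$ workers. If $r_0=1$, then $r\le3$, and the pilot shares at least $l(r-1)/3$ workers in expectation with any other task. By Lemma 3, all pilots are decoded correctly except with probability $rD^2e^{-\tau D^2/660}$.

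The pairs joining another task to the pilots have $W\ge lr_0(r-r_0)/r\ge l(r-1)/4$. With the true pilot answers, that task is decoded wrongly with probability at most $De^{-\tau D^2/880}$. A union bound over these two events proves (c).

*Converse.* The calculation in (7) applies to every fixed batch. It bounds each response's divergence from $U$ by $(qrD)^2$. The mutual information between $t$ and the responses is therefore at most $n(qrD)^2\le2m\tau D^2$.

The entries of $t$ are independent. By Fano's inequality for each task and concavity, error at most $1/2$ requires mutual information at least

$$m\Bigl(\log D-\log2-\tfrac12\log(D-1)\Bigr)\ge cm\log D .$$

Comparing the two bounds proves the converse. ∎

**Proof of Lemma 3.** Condition on a worker's batch and on $s$. The mean of $X_{ij}(a)$ is $s(1-1/D)$ if $a=t_i$, and $-s/D$ otherwise. Its second moment is at most $1/D+|s|$.

Let $\Delta_j$ be the worker's contribution to $\mathrm{score}_F(t)-\mathrm{score}_F(z)$. After averaging over $s$, each pair contributes at least $q(1-2/D)\ge q/3$ to its mean. Hence $\sum_j\mathbb E\Delta_j\ge qW/3$.

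In a product of the terms for two distinct pairs, at least two tasks occur exactly once. The conditional mean of such a product is thus at most $s^2$ in absolute value. Given the batch, the worker's contribution to either score has second moment at most

$$w_j(1/D+\sqrt q)^2+w_j^2q\le3w_j/D^2,$$

by (1) and $w_j\le r^2/2$. It follows that $\sum_j\operatorname{Var}\Delta_j\le12W/D^2$. Also $|\Delta_j|\le w_j$, so $|\Delta_j-\mathbb E\Delta_j|\le r^2$. Bernstein's inequality bounds the required probability by

$$\exp\Bigl(-\frac{(qW/3)^2}{24W/D^2+2r^2qW/9}\Bigr)\le e^{-q^2D^2W/220}.\qquad∎$$

## 6. CONCLUSION

For $q\le(rD)^{-2}$, uniform batches and constant error, the condition $T>1$ of [13] can be relaxed by a factor of order $D^2/\log D$, and no further. Under the assumptions of Theorem 1, the factor available in polynomial time is only $D^{2\pm o(1)}/\min(m,D)$. When $m\ge r^2$, pilot tasks recover the difference.

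Our reductions concern weak crowds with many more responses per task than there are tasks. They do not cover the locally tree-like limit $m\to\infty$ analyzed in [13]. Theorems 3 and 4 hold for every $m$, although their comparison loses logarithmic factors in $m$. A reduction for the tree-like limit remains open, as does an extension of Theorem 1 to the whole range (1).
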